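\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem*{inftheorem}{Informal Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}

\title{The Second Eigenvalue Governs EM for Mixtures\\ of Two Gaussians on Arbitrary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Expectation-Maximization (EM) algorithm for a symmetric mixture of two Gaussians is known to converge globally when the data follow the model. We show that this is a consequence of the covariance matrix of the data alone. Let the data be arbitrary, and let $s_2$ be the second largest eigenvalue of their second moment matrix, in units of the model's variance. If $s_2\le 1$, as it is under the model, then the square root of the log-likelihood ratio against a single Gaussian is concave on each of the two regions where it is positive. As a result, EM finds the maximum likelihood estimate from almost every start, and we give a closed-form contraction factor. If $s_2=1+\delta$, then EM from a small random start comes within $O(\min(\delta,\delta^2)+\eps^2)$ of the maximum log-likelihood in $\tilde O(1/\eps)$ steps, in any dimension. For every fixed $\delta>0$, improving the term $\min(\delta,\delta^2)$ by more than an absolute constant factor is NP-hard. In this sense EM is an optimal approximation algorithm.
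\end{abstract}

\section{Introduction}

The \emph{Expectation-Maximization (EM) algorithm}~\cite{DLR77} fits a latent variable model by alternating two steps: it computes the posterior of the latent variables under the current parameters, and then refits the parameters to that posterior. The likelihood never decreases, but in general the algorithm may stop far from the maximum. The best understood exception is the mixture
\[
p_\lambda(x)=\tfrac12\,\mathcal N(x;\lambda,\Sigma)+\tfrac12\,\mathcal N(x;-\lambda,\Sigma)
\]
with known $\Sigma$, which a change of coordinates turns into the identity. Given a distribution $P$ of data, such as the empirical distribution of a sample, EM iterates
\begin{equation}\label{eq:EM}
\lambda^{(t+1)}=M(\lambda^{(t)}),\qquad M(\lambda)=\E_{x\sim P}\big[\tanh(\ip{\lambda}{x})\,x\big].
\end{equation}

Daskalakis, Tzamos and Zampetakis~\cite{DTZ17} proved that if $P=p_\mu$, then every step from a point not orthogonal to $\mu$ shrinks the distance to the nearer of $\pm\mu$ by an explicit factor. Their proof differentiates the update with respect to the true mean and uses the independence of orthogonal Gaussian coordinates. Neither tool is available for other data. One observation in their paper, however, needs no model: close to the origin, \eqref{eq:EM} is the power method for
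\[
S=\E_{x\sim P}[xx^\top],\qquad\text{with eigenvalues } s_1\ge s_2\ge\dots\ge s_d .
\]
They use this only to obtain a starting direction. We ask whether $S$ controls the rest of the trajectory as well. \emph{Does global convergence require the data to be a mixture of two Gaussians, or only to have the covariance of one?} Under the model $S=I+\mu\mu^\top$, so at most one eigenvalue exceeds $1$. We show that nothing else is needed.

We measure the fit by the average log-likelihood ratio against a single Gaussian,
\[
L(\lambda)=\E_{x\sim P}\log\frac{p_\lambda(x)}{p_0(x)}=\E\log\cosh\ip{\lambda}{x}-\frac{\norm{\lambda}^2}{2},\qquad L^*=\max_\lambda L(\lambda).
\]
Since the data are arbitrary, the target is a maximizer $\lambda^*$ of $L$. It equals $\pm\mu$ when $P=p_\mu$. The center and the weights of the fitted mixture are fixed throughout.

\paragraph{Analysis of EM Below the Threshold.} The function $L$ is not concave, even on the connected components of $\{L>0\}$. Our main observation is that its square root is.

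\begin{inftheorem}[Global Convergence]
Let $P$ be any distribution with $s_2\le1<s_1$. Then $\{L>0\}$ consists of two convex sets, and $\sqrt L$ is concave on each. EM has exactly three fixed points, $0$ and $\pm\lambda^*$, and converges to $\pm\lambda^*$ from almost every start. Inside the two convex sets, the distance to the limit contracts by a closed-form factor that improves with time.
\end{inftheorem}

The formal statements are Theorems~\ref{thm:concave} and~\ref{thm:converge}. The condition is sharp for the convexity statement, which fails for \emph{every} distribution with $s_2>1$. It can be checked from the data, and it can always be arranged by fitting with a large enough variance. In Section~\ref{sec:illustration} we also show that the one-dimensional example behind the title of~\cite{DTZ17} needs no model: six steps suffice for any data with $\lambda^*\ge1$.

\paragraph{Analysis of EM Above the Threshold.} For general data, let $\delta=\max(s_2-1,0)$ be the excess of the second eigenvalue. We determine up to constant factors how well $L$ can be maximized efficiently as a function of $\delta$, and show that unmodified EM attains this accuracy.

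\begin{inftheorem}[Optimal Approximation]
On every data set, EM from a small random start reaches $L\ge L^*-O(\min(\delta,\delta^2)+\eps^2)$ in $\tilde O(1/\eps)$ steps with high probability. For each fixed $\delta>0$, approximating $L^*$ to within $\min(\delta,\delta^2)/1000$ on data with $s_2\le1+\delta$ is NP-hard.
\end{inftheorem}

See Theorems~\ref{thm:approx} and~\ref{thm:hard}. The error does not depend on the dimension, on $s_1$, or on the tails of the data. These enter the number of steps only logarithmically. For example, take $n\ge d$ points of the form $\pm\mu+\xi_i$, with arbitrary signs and independent isotropic subgaussian noise $\xi_i$. On $\mu^\perp$ the matrix $S$ involves only the noise, so $\delta=O(\sqrt{d/n})$ with high probability~\cite{Ver18}. Hence EM, reusing the same sample at every step, comes within $O(d/n)$ of the maximum.

\paragraph{Related Work.} Local convergence of~\eqref{eq:EM} under the model is due to Balakrishnan, Wainwright and Yu~\cite{BWY17}, and global convergence to~\cite{DTZ17} and to Xu, Hsu and Maleki~\cite{XHM16}. Wu and Zhou~\cite{WZ21} analyze a random start on a Gaussian sample without sample splitting. Outside the model, Qian, Zhang and Chen~\cite{QZC19} treat mixtures of rotation-invariant log-concave densities, including some cases where the wrong density is fitted. Ghosh~\cite{Gho26} studies gradient EM with no generative model, under separation conditions and from a start near the optimum. We know of no earlier global guarantee for~\eqref{eq:EM} on arbitrary multivariate data. Tosh and Dasgupta~\cite{TD18} proved that maximum likelihood for spherical Gaussian mixtures is NP-hard, with no restriction on the spectrum. Our reduction uses the link between two-component clustering and finding a Boolean vector in a subspace, which appears in~\cite{DDW21}.

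That $s_1$ decides the stability of the origin is familiar from deterministic annealing~\cite{RGF90}. The closest precedent for the role of $s_2$ comes from differential equations. Ambrosetti and Mancini~\cite{AM79} showed that certain semilinear elliptic problems have exactly two nonzero solutions when a parameter lies between the first two eigenvalues. Fontan and Altafini~\cite{FA18} found a related second-eigenvalue condition for the equilibria of cooperative networks. Our count of fixed points is an analogue of those results. The concavity of $\sqrt L$, the convergence rates and the tight approximation guarantee are, to our knowledge, new.

\section{Preliminary Observations}

We assume that $P$ has finite second moments and that $d\ge2$, adding a zero coordinate if necessary. Let $\e$ be a unit eigenvector of $S$ for $s_1$, and write $\lambda=\lambda_1\e+\lambda_\perp$ with $\lambda_\perp\perp\e$. The letters $c,C$ denote positive absolute constants that may change from line to line.

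The function $L$ is even and $C^2$, with $L(0)=0$ and $L(\lambda)\le\sqrt{s_1}\norm\lambda-\norm\lambda^2/2$. So its maximum is attained, and $0\le L^*\le s_1/2$. We have $M(\lambda)=\lambda+\nabla L(\lambda)$. Since $\log\cosh$ is convex,
\begin{equation}\label{eq:ascent}
L(\lambda+z)\ge L(\lambda)+\ip{\nabla L(\lambda)}{z}-\tfrac12\norm z^2,
\qquad\text{and so}\qquad
L(M(\lambda))\ge L(\lambda)+\tfrac12\norm{\nabla L(\lambda)}^2 .
\end{equation}
Next we separate the quadratic part of $L$:
\begin{equation}\label{eq:split}
L(\lambda)=\tfrac12B(\lambda)-\E\,\psi(\ip\lambda x),\qquad B(\lambda)=\lambda^\top(S-I)\lambda,\qquad \psi(u)=\frac{u^2}2-\log\cosh u .
\end{equation}
Here $\psi''=\tanh^2$, so $\psi$ is strictly convex and $0\le\psi(u)\le u^4/12$. Near the origin, $L(\lambda)=\frac12B(\lambda)+o(\norm\lambda^2)$. The second eigenvalue enters through the bound $B(z)\le\delta\norm z^2$ for $z\perp\e$.

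\section{Concavity of the Square Root}

\begin{theorem}\label{thm:concave}
If $s_2\le1<s_1$, then $\K=\{\lambda: L(\lambda)>0,\ \lambda_1>0\}$ is nonempty and convex, the connected components of $\{L>0\}$ are $\K$ and $-\K$, and $\sqrt L$ is concave on each. If $s_2>1$, then $\{L>0\}$ has a component that is not convex.
\end{theorem}

\begin{proof}
Let $s_2\le1<s_1$. By~\eqref{eq:split}, $L=T^2-N^2$, where
\[
T(\lambda)=\lambda_1\sqrt{(s_1-1)/2},\qquad N(\lambda)=\Big(-\tfrac12B(\lambda_\perp)+\E\,\psi(\ip\lambda x)\Big)^{1/2}.
\]
The function $\sqrt{-B(\lambda_\perp)}$ is a seminorm, and $\sqrt\psi$ is convex by Lemma~\ref{lem:psi} below. Thus $N$ is the $L^2$ norm of a family of nonnegative convex functions, and is convex. So $\K=\{N<T\}$ is convex, and it contains small positive multiples of $\e$. It is separated from $-\K$ by the hyperplane $\e^\perp$, on which $L\le0$. The function $\sqrt{p^2-q^2}$ is concave on the cone $0\le q\le p$ and decreasing in $q$. As $T$ is linear and $N$ is convex, $\sqrt{T^2-N^2}$ is concave on $\K$.

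If $s_2>1$, then $L>0$ on a small circle around the origin in the span of the top two eigenvectors. The component containing this circle does not contain its center.
\end{proof}

\begin{lemma}\label{lem:psi}
The function $\sqrt\psi$ is convex on $\R$.
\end{lemma}

\begin{proof}
It is even and increasing on $[0,\infty)$, so it suffices to show $2\psi\psi''-(\psi')^2\ge0$ there. This expression vanishes at $0$, and its derivative is $2\psi\psi'''=4\psi\tanh\sech^2\ge0$.
\end{proof}

We also need a quantitative form of this argument that holds for every $P$. For $a\ge0$ define
\[
R_a(u,v)=\psi(v)+a(a-2)\psi(u)-a\psi'(u)(v-u).
\]

\begin{lemma}\label{lem:identity}
We have $R_a\ge0$. Moreover, whenever $\eta=a\lambda+z$ with $a\ge0$,
\begin{equation}\label{eq:identity}
a\ip{\nabla L(\lambda)}{\eta-\lambda}=L(\eta)-L(\lambda)+(a-1)^2L(\lambda)-\tfrac12B(z)+\E\,R_a(\ip\lambda x,\ip\eta x).
\end{equation}
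The identity remains true if $B$ is replaced by any quadratic form, both here and in~\eqref{eq:split}.
\end{lemma}

\begin{proof}
With $h=\sqrt\psi$, Lemma~\ref{lem:psi} gives $\psi'(u)(v-u)\le2h(u)(h(v)-h(u))$. Hence $R_a(u,v)\ge(h(v)-ah(u))^2$. Now substitute~\eqref{eq:split} into~\eqref{eq:identity}. The terms with $\psi$ agree by the definition of $R_a$. The terms with $B$ equal $aB(\lambda,\eta)-aB(\lambda)$ on both sides, where $B(\cdot,\cdot)$ is the associated bilinear form.
\end{proof}

\section{Convergence Below the Threshold}

Given a maximizer $\lambda^*\neq0$, let $w(x)=\tanh(\ip{\lambda^*}x)/\ip{\lambda^*}x\in(0,1]$, with $w=1$ where the denominator vanishes. Our rate is expressed through
\[
A=\E[w(x)\,xx^\top],\qquad \gamma=1-\max_{z\perp\e,\ \norm z=1}z^\top Az,\qquad \Gamma=\min\Big(\gamma,\ \frac{2L^*}{\norm{\lambda^*}^2}\Big).
\]
Since $A\preceq S$, we have $\gamma\ge1-s_2$, with strict inequality if $P$ has a density. So $\Gamma>0$ if $s_2<1$, and also if $s_2=1$ and $P$ has a density.

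\begin{theorem}\label{thm:converge}
Let $s_2\le1$. If $s_1\le1$, then EM converges to the maximizer $0$ from every start. If $s_1>1$, then the following hold.
\begin{enumerate}
\item The fixed points of EM are exactly $0$ and $\pm\lambda^*$, where $\lambda^*\in\K$ maximizes $L$.
\item EM converges from every start, and the limit is $\pm\lambda^*$ for Lebesgue-almost every start.
\item If $\lambda^{(t)}\in\K$, then $\lambda^{(t+1)}\in\K$ and
\[
\norm{\lambda^{(t+1)}-\lambda^*}\le\kappa^{(t)}\norm{\lambda^{(t)}-\lambda^*},\qquad\text{where}\quad\kappa^{(t)}=\exp\bigg(-\frac{\Gamma}{12}\sqrt{\frac{L(\lambda^{(t)})}{L^*}}\bigg).
\]
The factor $\kappa^{(t)}$ is nonincreasing in $t$. The mirror statement holds in $-\K$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Fixed points.} Let $\lambda\ne0$ be a fixed point and $u=\ip\lambda x$. Then $\norm\lambda^2=\E[u\tanh u]$, so $u$ is not almost surely zero, and
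\[
2L(\lambda)=\E[2\log\cosh u-u\tanh u]>0
\]
by the strict concavity of $\tanh$ on $[0,\infty)$. If $s_1\le1$ then $L\le0$, so $0$ is the only fixed point.

Let $s_1>1$, and fix a maximizer $\lambda^*\in\K$. Every $\lambda\in\K$ can be written as $a\lambda^*+z$ with $a>0$ and $z\perp\e$. Since $\nabla L(\lambda^*)=0$, Lemma~\ref{lem:identity} gives
\begin{equation}\label{eq:growth}
L^*-L(\lambda)=(a-1)^2L^*-\tfrac12B(z)+\E\,R_a(\ip{\lambda^*}x,\ip\lambda x),
\end{equation}
a sum of three nonnegative terms. By Theorem~\ref{thm:concave}, a fixed point $\lambda\in\K$ is a maximizer, so all three terms vanish. The first gives $a=1$. Since $R_1$ is the Bregman divergence of the strictly convex $\psi$, the third gives $\ip zx=0$ almost surely. Then $0=B(z)=-\norm z^2$, and $\lambda=\lambda^*$.

\emph{Convergence.} The iterates are bounded, and $\sum_t\norm{\lambda^{(t+1)}-\lambda^{(t)}}^2<\infty$ by~\eqref{eq:ascent}. Their limit points therefore form a connected set of fixed points, which must be a single point.

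We now use \cite[Theorem 2]{Lee19}: for a $C^1$ map with everywhere invertible Jacobian, the starts converging to a fixed point where the Jacobian has an eigenvalue of modulus above $1$ form a null set. The map $M$ takes values in the range $V$ of $S$ and depends only on the projection of its argument on $V$. On $V$ its Jacobian $\E[\sech^2(\ip\lambda x)\,xx^\top]$ is positive definite, and at the origin it has the eigenvalue $s_1$. So if $s_1>1$, almost no start converges to $0$.

\emph{Rate.} Let $\lambda=a\lambda^*+z\in\K$ as above, $g=\nabla L(\lambda)$ and $\Delta=L^*-L(\lambda)$. By~\eqref{eq:ascent}, $L$ is positive on the segment from $\lambda$ to $M(\lambda)=\lambda+g$, so $M(\lambda)\in\K$.

The function $y\mapsto\log\cosh\sqrt y$ is concave. Bounding it by its tangent at $\ip{\lambda^*}x^2$, as in~\cite{JJ00}, and using $A\lambda^*=\lambda^*$, we get
\[
-\Delta\le\tfrac12\lambda^\top(A-I)\lambda=\tfrac12z^\top(A-I)z\le-\tfrac\gamma2\norm z^2 .
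\]
Also $\Delta\ge(a-1)^2L^*$ by~\eqref{eq:growth}. As $\norm{\lambda-\lambda^*}\le|a-1|\norm{\lambda^*}+\norm z$, these two bounds yield
\begin{equation}\label{eq:quadratic}
\Gamma\norm{\lambda-\lambda^*}^2\le8\Delta .
\end{equation}
Let $\eta=\lambda^*-g/2$. By~\eqref{eq:ascent}, $\norm g^2\le2\Delta$, and $L\ge L^*-\Delta/4>0$ on the segment from $\lambda^*$ to $\eta$. Thus $\eta\in\K$ and $L(\eta)-L(\lambda)\ge\frac34\Delta$. The concavity of $\sqrt L$ gives
\[
\ip g{\eta-\lambda}\ge2\sqrt{L(\lambda)}\big(\sqrt{L(\eta)}-\sqrt{L(\lambda)}\big)\ge\tfrac34\Delta\sqrt{L(\lambda)/L^*}.
\]
Combining this with~\eqref{eq:quadratic},
\[
\norm{M(\lambda)-\lambda^*}^2=\norm{\lambda-\lambda^*}^2-2\ip g{\eta-\lambda}\le\Big(1-\tfrac3{16}\Gamma\sqrt{L(\lambda)/L^*}\Big)\norm{\lambda-\lambda^*}^2 .
\]
This implies the stated factor, which is nonincreasing because $L(\lambda^{(t)})$ is nondecreasing.
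\end{proof}

\section{An Illustration: Starting at Infinity}\label{sec:illustration}

In~\cite{DTZ17} it is shown that, for a one-dimensional mixture with $\mu=1$, ten steps from $\lambda^{(0)}=+\infty$ bring the error below $1\%$. Let $P$ now be any distribution on the line with a maximizer $\lambda^*\ge1$. Since $M$ is increasing, the errors $E_t=\lambda^{(t)}-\lambda^*$ are nonnegative. The first step lands on $\E|x|$, so with $u=\lambda^*|x|$,
\[
E_1=\frac1{\lambda^*}\,\E\Big[\frac{2u}{\exp(2u)+1}\Big]\le\E\Big[\frac{u}{1+u+u^2}\Big]\le\frac13 .
\]
From $\cosh u\ge1+u^2/2\ge\sqrt2|u|$ we get $M'(\lambda)\le1/(2\lambda^2)$. Integrating gives $E_{t+1}\le E_t/(2+2E_t)$. The successive errors are therefore at most
\[
\tfrac13,\quad\tfrac18,\quad\tfrac1{18},\quad\tfrac1{38},\quad\tfrac1{78},\quad\tfrac1{158},
\]
and six steps suffice.

In higher dimension, a start at infinity does depend on the model. Let $P$ be uniform on the four points $(\pm\sqrt2,\pm1)$, which have the same covariance as $p_\mu$ with $\mu=(1,0)$. From infinity in any direction $v$ with $|v_2|>\sqrt2|v_1|$, the first step lands on $(0,\pm1)$. Since $M(0,y)=(0,\tanh y)$, EM then converges to the origin. This happens for about $39\%$ of all directions. For this reason the next section starts EM near the origin.

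\section{Convergence on Arbitrary Data}

We now drop the assumption on $s_2$, and recall that $\delta=\max(s_2-1,0)$. Let $H\ge2$ satisfy $\E\ip vx^4\le H$ for all unit vectors $v$. For a set of $n$ points, $H=\max(2,ns_1^2)$ always works. This quantity affects the starting radius and, through a logarithm, the number of steps.

\begin{theorem}\label{thm:approx}
There is an absolute constant $C$ with the following property. Let $\eps,\beta\in(0,1/2]$, and let $\lambda^{(0)}$ be uniform on the sphere of radius $r$ about the origin, where
\[
0<r\le\Big(\frac{\eps\beta}{dH}\Big)^{C\log(2+\delta)}.
\]
Then with probability at least $1-\beta$, for all $t\ge C\eps^{-1}\log(1/r)$,
\[
L^*-L(\lambda^{(t)})\le C\big(\min(\delta,\delta^2)+\eps^2\big).
\]
\end{theorem}

The proof has four parts. The second and third treat small $\delta$.
\begin{enumerate}
\item \textbf{Initialization:} the first steps align the iterate with $\e$.
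\item \textbf{Escape:} the likelihood grows geometrically up to $L^*/4$, and stays large enough relative to $\norm\lambda^2$ to absorb the loss of concavity.
\item \textbf{Approach:} above $L^*/4$, the gradient is large unless the remaining gap is $O(\delta^2)$.
\item \textbf{Large excess:} for $\delta$ above a constant, an invariant cone replaces concavity.
\end{enumerate}

\subsection{Initialization}

This part follows the power method idea of~\cite{DTZ17}.

\begin{lemma}\label{lem:init}
Let $b=1+\delta<s_1$, let $\alpha,\theta\in(0,1)$, and put $k=\lceil\log(3/(\alpha\theta))/\log(s_1/b)\rceil$. Suppose that $\norm{\lambda^{(0)}}=r$, $|\lambda^{(0)}_1|\ge\theta r$ and $Hks_1^{3k}r^2\le1$. Then
\[
\norm{\lambda^{(k)}_\perp}\le\alpha|\lambda^{(k)}_1|\qquad\text{and}\qquad r\le|\lambda_1^{(k)}|\le\norm{\lambda^{(k)}}\le s_1^kr .
\]
\end{lemma}

\begin{proof}
The Jacobian of $M$ lies between $0$ and $S$, so $\norm{\lambda^{(t)}}\le s_1^tr$. From $|u-\tanh u|\le|u|^3$ and H\"older's inequality, $\norm{M(\lambda)-S\lambda}\le H\norm\lambda^3$. Therefore
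\[
\norm{\lambda^{(k)}-S^k\lambda^{(0)}}\le\sum_{t<k}s_1^{k-1-t}H(s_1^tr)^3\le r .
\]
It follows that $\norm{\lambda^{(k)}_\perp}\le2b^kr$ and $|\lambda^{(k)}_1|\ge(\theta s_1^k-1)r\ge2b^kr/\alpha$.
\end{proof}

\subsection{Escape from the Origin}

In this subsection and the next, $L^*>0$, $\lambda^*$ is any maximizer, and
\[
D^2=8\big(L^*+\sqrt{L^*}\big),\qquad\rho=\frac{L^*}{D^2}=\frac{\sqrt{L^*}}{8(1+\sqrt{L^*})}.
\]
We assume that $\delta\le c_0\rho$, where $c_0\le10^{-3}$ is an absolute constant fixed in the proof of Lemma~\ref{lem:top}.

\begin{lemma}\label{lem:radius}
If $L(\lambda)\ge0$, then $\norm\lambda\le D$ and $\E\min(\ip\lambda x^4,1)\le CL^*$.
\end{lemma}

\begin{proof}
Let $u=\ip\lambda x$ and $y=\log\cosh u$. Then $\cosh^2(u/2)=\exp(y/2)\cosh(y/2)$, so
\[
L^*\ge L(\lambda/2)=\tfrac14L(\lambda)+\tfrac12\E\log\cosh(y/2)\ge\tfrac12\E\log\cosh(y/2).
\]
The second claim follows because $\log\cosh(y/2)\ge c\min(u^4,1)$. For the first, $L(\lambda)\ge0$ means $\E y\ge\norm\lambda^2/2$, so Jensen's inequality gives $\log\cosh(\norm\lambda^2/4)\le2L^*$. It remains to use $\operatorname{arccosh}(\exp s)=s+\log(1+\sqrt{1-\exp(-2s)})\le s+\sqrt{2s}$.
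\end{proof}

Call $\lambda$ \emph{well placed} if $0<\rho\norm\lambda^2\le144L(\lambda)$.

\begin{lemma}\label{lem:escape}
If $\lambda$ is well placed and $L(\lambda)\le L^*/4$, then $M(\lambda)$ is well placed and $L(M(\lambda))\ge(1+\rho/13)L(\lambda)$.
\end{lemma}

\begin{proof}
Let $\tilde L=L-\frac\delta2\norm\cdot^2$. Its quadratic form $B-\delta\norm\cdot^2$ is nonpositive on $\e^\perp$, so $\tilde L\le0$ there. By our assumptions and Lemma~\ref{lem:radius},
\[
\tilde L(\lambda)\ge(1-72c_0)L(\lambda)>0,\qquad\tilde L(\lambda^*)\ge(1-c_0/2)L^*>0 .
\]
Hence $\lambda_1$ and $\lambda_1^*$ are nonzero. Changing the sign of $\lambda^*$ if necessary, we have $\lambda^*=a\lambda+z$ with $a>0$ and $z\perp\e$. Lemma~\ref{lem:identity} for $\tilde L$ and the AM--GM inequality give
\[
\ip{\nabla\tilde L(\lambda)}{\lambda^*-\lambda}\ge\frac{\tilde L(\lambda^*)}a+(a-2)\tilde L(\lambda)\ge2\sqrt{\tilde L(\lambda)}\Big(\sqrt{\tilde L(\lambda^*)}-\sqrt{\tilde L(\lambda)}\Big)\ge0.9\sqrt{L(\lambda)L^*}.
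\]
Now $\norm{\lambda^*-\lambda}\le2D$, and $\norm{\nabla L(\lambda)-\nabla\tilde L(\lambda)}=\delta\norm\lambda\le12c_0\sqrt{\rho L(\lambda)}$. So $G=\norm{\nabla L(\lambda)}$ satisfies $G\ge0.4\sqrt{\rho L(\lambda)}$, and the growth of $L$ follows from~\eqref{eq:ascent}. In particular $M(\lambda)\ne0$. Finally,
\[
\rho\norm{M(\lambda)}^2\le144L(\lambda)+24G\sqrt{\rho L(\lambda)}+G^2\le144L(\lambda)+61G^2\le144L(M(\lambda)).\qedhere
\]
\end{proof}

\subsection{Approach to the Maximum}

Passing to $\tilde L$ costs $\delta D^2/2$, which is too much near the maximum. To reach $\delta^2$ we use the remainder $R_a$.

\begin{lemma}\label{lem:top}
There is an absolute constant $C_1$ such that, if $L(\lambda)\ge L^*/4$ and $\Delta=L^*-L(\lambda)>C_1\delta^2$, then $\norm{\nabla L(\lambda)}^2\ge c\min(\Delta,\Delta^{3/2})$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:radius}, $\tilde L$ is again positive at $\lambda$ and $\lambda^*$. So we may write $\lambda^*=a\lambda+z$ with $a>0$ and $z\perp\e$. With $G=\norm{\nabla L(\lambda)}$ and $\ell=\norm{\lambda^*-\lambda}\le2D$, Lemma~\ref{lem:identity} gives
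\begin{equation}\label{eq:top}
aG\ell\ge\Delta+\tfrac14(a-1)^2L^*-\tfrac12B(z)+\E R_a(u,v),\qquad u=\ip\lambda x,\quad v=\ip{\lambda^*}x .
\end{equation}

Suppose first that $a\ge2$. Then $\norm z\le2aD$, so $\frac12B(z)\le2c_0a^2L^*$, and the right side is at least $a^2L^*/32$. Hence $G^2\ge c\rho L^*\ge c\min(L^*,(L^*)^{3/2})$, which suffices because $\Delta\le L^*$.

From now on $a\le2$. Let $\omega(y)=y^2/(1+y)$ for $y\ge0$. This function is convex and increasing, has $\omega'\le1$, and lies between $\frac12\min(y,y^2)$ and $\min(y,y^2)$. Comparing the behavior at zero and at infinity shows that $\psi(u)\ge c\,\omega(u^2)$.

\emph{Step 1: a lower bound on the remainder.} The inequality $\cosh(p+q)\cosh(p-q)=\cosh^2p+\sinh^2q\le\cosh^2p\,\cosh^2q$ says that
\[
\psi(p+q)+\psi(p-q)-2\psi(p)\ge2\psi(q).
\]
The function $R_a(u,\cdot)$ is nonnegative and differs from $\psi$ by an affine function. With $\zeta=v-au=\ip zx$, it follows that
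\[
R_a(u,v)+R_a(u,au)\ge2\psi(\zeta/2).
\]
For fixed $u$, the function $f(a)=R_a(u,au)$ has $f(1)=f'(1)=0$ and
\[
f''(a)=u^2\tanh^2(au)+2\psi(u)-2u\psi'(u).
\]
Since $\psi(u)\le u\psi'(u)$, this is at most $4u^4$ on $[0,2]$. It is also at most $2u\tanh u-2\log\cosh u\le2\log2$. So $R_a(u,au)\le2(a-1)^2\min(u^4,1)$. By Lemma~\ref{lem:radius} and Jensen's inequality,
\[
\E R_a(u,v)+C(a-1)^2L^*\ge c\,\omega(\E\zeta^2).
\]
Both terms on the left are nonnegative. Hence there is an absolute constant $c_1\in(0,1/2]$, not depending on $c_0$, such that
\begin{equation}\label{eq:remainder}
\E R_a(u,v)+\tfrac18(a-1)^2L^*\ge c_1\omega(\E\zeta^2).
\end{equation}
We fix $c_0=\min(10^{-3},c_1/2)$.

\emph{Step 2: absorbing the excess.} We have $B(z)=\E\zeta^2-\norm z^2$ and $\E\zeta^2\le(1+\delta)\norm z^2$. Since $y\mapsto c_1\omega(y)-y/2$ is decreasing,
\begin{equation}\label{eq:absorb}
c_1\omega(\E\zeta^2)-\tfrac12B(z)\ge c_1\omega(\norm z^2)-\tfrac\delta2\norm z^2\ge\tfrac{c_1}2\omega(\norm z^2)-\frac{\delta^2}{4c_1}.
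\end{equation}
The last inequality follows from $\delta\le c_1/2$ when $\norm z\ge1$, and by completing the square when $\norm z\le1$.

\emph{Step 3: conclusion.} As $|a-1|\le1$, we have $\omega((a-1)^2D^2)\le(a-1)^2\omega(D^2)\le256(a-1)^2L^*$. Also $\ell\le|a-1|D+\norm z$. Inserting~\eqref{eq:remainder} and~\eqref{eq:absorb} into~\eqref{eq:top}, and taking $C_1=1/(2c_1)$, we obtain
\[
2G\ell\ge\tfrac12\Delta+\tfrac18(a-1)^2L^*+\tfrac{c_1}2\omega(\norm z^2)\ge\tfrac12\Delta+c\min(\ell^2,\ell^4).
\]
By the AM--GM inequality, the right side is at least $c\,\ell\min(\Delta^{1/2},\Delta^{3/4})$. Dividing by $\ell>0$ proves the lemma.
\end{proof}

\subsection{Large Excess}

\begin{lemma}\label{lem:large}
Let $b=1+\delta$ and $m=\E|\ip\e x|$. Then $L^*\le(m^2+b)/2$. Suppose that $m^2\ge24b$, and that EM is started at a point with
\begin{equation}\label{eq:cone}
\lambda_1>0\qquad\text{and}\qquad\sqrt b\,\norm{\lambda_\perp}\le m\lambda_1/6 .
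\end{equation}
Then $L^*-L(\lambda^{(t)})\le8b$ for all $t\ge C\log(2+1/\lambda_1)$.
\end{lemma}

\begin{proof}
Write $u=\ip\lambda x=\lambda_1\ip\e x+y$, so that $\E y^2\le b\norm{\lambda_\perp}^2$. From $|u|-\log2\le\log\cosh u\le|u|$ we get, for every $\lambda$,
\begin{equation}\label{eq:sandwich}
m|\lambda_1|-\sqrt b\norm{\lambda_\perp}-\log2\le L(\lambda)+\tfrac12\norm\lambda^2\le m|\lambda_1|+\sqrt b\norm{\lambda_\perp}.
\end{equation}
The upper bound gives the first claim.

Let $\lambda$ satisfy~\eqref{eq:cone}, and put $\lambda'=M(\lambda)$, $q=m\lambda_1$ and $q'=m\lambda_1'$. Let $F=\E[u\tanh u]$ and $\tau=(\E\tanh^2u)^{1/2}$. Then $\E|u|\ge5q/6$ and $\tau^2\le\min(1,F)$, and Cauchy--Schwarz gives $\norm{\lambda'_\perp}\le\sqrt b\,\tau$. The inequality $\tanh|u|\ge|u|/(1+|u|)$ gives $\E|u|\le F+\tau$. Thus $\tau\E|u|\le2F$, and so $q\tau\le12F/5$. Therefore
\[
\lambda_1\lambda_1'=F-\E[y\tanh u]\ge F-q\tau/6\ge\tfrac35F .
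\]
It follows that $q'\ge\frac35m^2F/q\ge m^2\tau/4\ge6b\tau\ge6\sqrt b\norm{\lambda_\perp'}$. Since also $F>0$, condition~\eqref{eq:cone} is preserved.

By Jensen's inequality, $F\ge(\E|u|)^2/(1+\E|u|)$, and hence $q'\ge\frac5{12}m^2q/(1+q)$. So $q'\ge5q$ if $q\le1$, and $\lambda_1'\ge m/5$ if $q\ge1$. After $O(\log(2+1/\lambda_1))$ steps we thus reach an iterate, again called $\lambda$, with $\lambda_1\ge m/5$ and $\norm{\lambda_\perp}\le\sqrt b$. There $\E|y|\le b$, so
\[
\lambda_1\lambda_1'\ge\E|u|-1-\E|y|\ge m\lambda_1-3b .
\]
Hence $0\le m-\lambda_1'\le15b/m$, and $(m-\lambda_1')^2\le10b$. Since $\norm{\lambda'_\perp}\le\sqrt b$, the lower bound in~\eqref{eq:sandwich} gives $L(\lambda')\ge m^2/2-5b-\frac32b-\log2\ge L^*-8b$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:approx}:} Let $\theta=\beta/\sqrt d$. With probability at least $1-\beta$ we have $|\lambda^{(0)}_1|\ge\theta r$, and we work on this event. By monotonicity it suffices to reach the stated accuracy once. Since $L(\lambda^{(0)})\ge-r^2/2\ge-\eps^2$, there is nothing to prove when $L^*=O(\min(\delta,\delta^2)+\eps^2)$.

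\emph{Case $\delta\ge c_0/16$.} Here $b=O(\min(\delta,\delta^2))$. If $m^2<24b$, then $L^*\le13b$ and we are done. Otherwise $s_1\ge m^2\ge24b$, and we apply Lemma~\ref{lem:init} with $\alpha=1/2$. We have $k-1\le\log(6/\theta)$ and $s_1^k\le s_1(6/\theta)^{1+\log b}$, with $s_1\le\sqrt H$. So the hypothesis on $r$ holds when $C$ is large. Then one of $\pm\lambda^{(k)}$ satisfies~\eqref{eq:cone} with $\lambda_1\ge r$. As $M$ is odd, Lemma~\ref{lem:large} completes this case in $O(\log(1/r))$ steps.

\emph{Case $\delta<c_0/16$.} We may assume $L^*>0$. If $\rho<\max(\delta/c_0,\eps/16)$, then $\rho<1/16$, so $\sqrt{L^*}\le16\rho$ and $L^*=O(\delta^2+\eps^2)$. We may therefore also assume that $\delta\le c_0\rho$ and $\rho\ge\eps/16$.

By~\eqref{eq:split} and Lemma~\ref{lem:radius}, $s_1-1\ge2L^*/\norm{\lambda^*}^2\ge2\rho$, and in particular $s_1\ge b^2$. Apply Lemma~\ref{lem:init} with $\alpha=\sqrt\rho$. Then $k=O(\rho^{-1}\log(3/(\alpha\theta)))$ and $s_1^k\le s_1(3/(\alpha\theta))^2$. For large $C$ we thus have $Hks_1^{3k}r^2\le\rho$. So the lemma applies, and $\lambda=\lambda^{(k)}$ also satisfies $H\norm\lambda^2\le\rho$. By~\eqref{eq:split},
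\[
L(\lambda)\ge\rho\lambda_1^2-\tfrac12\norm{\lambda_\perp}^2-\tfrac1{12}H\norm\lambda^4\ge\tfrac16\rho\norm\lambda^2\ge\tfrac16\rho r^2 .
\]
Hence $\lambda$ is well placed. By Lemma~\ref{lem:escape} and $L^*\le H$, the likelihood reaches $L^*/4$ within $O(\rho^{-1}\log(1/r))$ further steps. From then on, as long as the gap $\Delta$ exceeds $\max(C_1\delta^2,\eps^2)$, Lemma~\ref{lem:top} and~\eqref{eq:ascent} shrink it by a factor $1-c\eps$ per step. This last phase takes $O(\eps^{-1}\log(H/\eps))$ steps, and the total is $O(\eps^{-1}\log(1/r))$. \qed

\section{Optimality of the Approximation}

We finally show that the dependence on $\delta$ in Theorem~\ref{thm:approx} is a property of the problem and not only of EM.

\begin{theorem}\label{thm:hard}
Fix a rational $\delta>0$. Given rational points $x_1,\dots,x_n$ whose empirical distribution has $s_2\le s_1\le1+\delta$, it is NP-hard to approximate $L^*$ to within $\min(\delta,\delta^2)/1000$.
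\end{theorem}

\begin{proof}
Let $s=1+\delta$ and $f(u)=\log\cosh u-u^2/(2s)$. Let $f^*$ be the maximum of $f$, attained at $u^*>0$. The bounds $f(u)\ge\delta u^2/(2s)-u^4/12$ and $f(s)\ge s/2-\log2$ give $f^*\ge\frac3{16}\min(\delta,\delta^2)$. Up to a rescaling of its argument, $f$ is the function $L$ of the single point $\sqrt s\in\R$. So Lemma~\ref{lem:identity} with $z=0$ gives
\begin{equation}\label{eq:onepoint}
f(\pm au^*)\le f^*\big(1-(a-1)^2\big)\qquad\text{for all }a\ge0 .
\end{equation}

By H\aa stad's theorem~\cite{Has01}, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a tenth of the clauses. Given a formula with $J$ clauses, introduce a coordinate $w_0$, a coordinate $w_i$ for each variable that occurs, and a coordinate $w'_j$ for each clause. Represent a literal by $w_i$ or $-w_i$ according to its sign. To clause $j$, with literals $\ell_1,\ell_2,\ell_3$, associate the six linear forms
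\[
\ell_1,\qquad\ell_2,\qquad\ell_3,\qquad w_0,\qquad w_j',\qquad w_0-\ell_1-\ell_2-\ell_3-w_j' .
\]
Let $y_1,\dots,y_n$, with $n=6J$, be the coefficient vectors of all these forms. Then $Q=\frac1n\sum_iy_iy_i^\top\succeq I/n$. Put $x_i=\sqrt s\,Q^{-1/2}y_i$, so that $S=sI$. In the coordinates $w=\sqrt s\,Q^{-1/2}\lambda$ we have
\[
L(\lambda)=\frac1n\sum_{i=1}^nf(\ip w{y_i}).
\]

If the formula is satisfiable, set $w_0=u^*$ and set $w_i=\pm u^*$ according to a satisfying assignment. In every clause $w_0-\ell_1-\ell_2-\ell_3\in\{0,\pm2u^*\}$. We can therefore choose $w_j'$ so that all six forms equal $\pm u^*$, and $L^*=f^*$.

Suppose instead that every assignment violates a tenth of the clauses. Take any $w$, where by symmetry $w_0\ge0$, and declare variable $i$ true if $w_i>0$. In a violated clause, $\ell_1,\ell_2,\ell_3\le0$. If its six forms have absolute values $a_1u^*,\dots,a_6u^*$, then $a_1+a_2+a_3+a_4\le a_5+a_6$. This forces $\sum_k|a_k-1|\ge2$, and so $\sum_k(a_k-1)^2\ge2/3$. By~\eqref{eq:onepoint},
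\[
L^*\le f^*\Big(1-\frac1{6J}\cdot\frac J{10}\cdot\frac23\Big)=f^*-\frac{f^*}{90}.
\]

The two cases differ by at least $\min(\delta,\delta^2)/480$, which is more than twice the allowed error. To make the instance rational, shrink the $x_i$ slightly and round them to polynomially many bits, keeping $s_1\le s$. Maximizers are fixed points of $M$ and so have norm at most $\sqrt s$. Since $\log\cosh$ is $1$-Lipschitz, the resulting change in $L^*$ can be made smaller than any fixed constant.
\end{proof}

\end{document}
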